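# RIEMANN INTEGRABILITY AND SWITCHING SETS IN ANALYTIC OPTIMAL CONTROL WITH TWO MODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemann integrability of optimal controls without a coercivity assumption. We prove that a trajectory obtained by measurable switching between two real analytic vector fields can be replaced by one whose switching set has measure zero, keeping the endpoints, the duration, and any subanalytic state constraint. Hence a unique optimal control of an analytic problem is Riemann integrable if it takes only two values. The same holds for analytic free endpoint problems with a compact polyhedral control set if, at almost every time, the Hamiltonian has one minimizer or two nondegenerate ones. One single-input polynomial system shows that these results are sharp. Every nonempty closed null set is the set of accumulation points of the switchings of a unique bang-bang optimal control, piecewise constant approximations may converge arbitrarily slowly, and "two" cannot be replaced by "three."

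**Key words.** optimal control, bang-bang control, Riemann integrability, chattering, discrete approximation

## 1. Introduction

This paper identifies the sets on which the switchings of a unique bang-bang optimal control can accumulate when the data are real analytic and the control is scalar. They are exactly the closed sets of measure zero. Such a control is therefore always Riemann integrable, but its approximation by step functions obeys no a priori rate.

Riemann integrability is a natural requirement in the analysis of discrete approximations. Dontchev and Hager [11] bounded the error of the Euler scheme by the averaged modulus of continuity of the optimal control, which tends to zero precisely when the control is Riemann integrable. Dontchev [10] obtained the converse estimate, starting from the discrete solutions, and deduced Riemann integrability from uniqueness and a coercivity condition. That corollary is our starting point. Coercivity fails for problems that are affine in the control, and error estimates for such problems usually rest on assumptions about the zeros of the switching function; see, e.g., [5].

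Less is known without such assumptions. Under suitable Lie bracket conditions finitely many switchings suffice [20], but Fuller's example [14] has infinitely many; see [22] for the theory of chattering and [8] for its regularization. Sussmann [21] proved that, for an analytic single-input control-affine system, every reachable point can be reached by a control that is analytic on an open dense set. He pointed out that such a set may have small measure, and showed that the theorem fails for $C^\infty$ data. Further topological restrictions on the switching set were found in [1], [4]. Boarotto and Sigalotti [6] proved that the switching set is countable for *generic* smooth single-input systems. For arbitrary analytic ones, Agrachev [2, Problem I.B] asked whether time-optimal trajectories can always be chosen with countably many switching points. He also recorded that it was unknown whether positive measure can be avoided.

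We answer both questions for bang-bang controls: positive measure can always be avoided, and uncountability cannot. The positive result needs no genericity, normality, or bracket condition, and it allows subanalytic state constraints of any order. It also applies to problems that are nonlinear in the control and whose Hamiltonian has two competing minima.

The proof of the positive result uses the classical alternative between Krener's theorem and the maximum principle, and the differentiation of Lie brackets along an extremal; compare [1], [6], [21]. To this we add a "no return" estimate that is specific to two modes. In the example we impose algebraic conditions through integrals of squares, a common device (see, e.g., [9]). Joining rescaled copies of one arc recalls Rubel's universal equation [18], and real initial values are used to store infinite sequences in [7].

The results are stated in §2. Sections 3 and 4 contain the proofs of the two regularity theorems. The example is constructed in §5.

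## 2. Regularity of the optimal control

We consider the problem

$$
\text{minimize}\quad \ell(x(1))+\int_0^1 g(x(t),u(t))\,dt \tag{1}
$$

subject to

$$
\dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ for a.e. } t\in[0,1],\qquad x(0)=a,
$$

where $x(t)\in\mathbb R^n$, $U\subset\mathbb R^m$, $u\in L^\infty$, and $x\in W^{1,\infty}$. When $U=[-1,1]$, a control is *bang-bang* if $|u|=1$ a.e.

Controls that agree a.e. are identified. A control is *Riemann integrable* if it has a bounded representative that is continuous a.e. This holds if and only if its essential limit exists at almost every point, since one can then take the componentwise essential upper limit as the representative.

The *switching set* $\Sigma(u)$ is the closed set of those $t$ that have no neighborhood on which $u$ is a.e. constant. A control with finitely many values is Riemann integrable if and only if $\Sigma(u)$ has measure zero.

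A map is called subanalytic if its graph is subanalytic; see [13]. Analytic maps are locally Lipschitz and subanalytic, and so are maps built from them by finitely many operations of max and min. Sets defined by finitely many analytic equations and inequalities are subanalytic.

**THEOREM 1.** *Let $X_0,X_1$ be locally Lipschitz subanalytic vector fields on an open set $\Omega\subset\mathbb R^d$, and let $Z$ be a subanalytic subset of $\Omega$. Let $\sigma:[0,1]\to\{0,1\}$ be measurable, and let $z:[0,1]\to Z$ be an absolutely continuous solution of*

$$
\dot z(t)=X_{\sigma(t)}(z(t)). \tag{2}
$$

*Then for every $\varepsilon>0$ there exists a solution $(\tilde z,\tilde\sigma)$ of (2), with $\tilde z(t)\in Z$ for all $t$, such that*

$$
\tilde z(0)=z(0),\qquad \tilde z(1)=z(1),\qquad \|\tilde z-z\|_{L^\infty}\le\varepsilon,\qquad \operatorname{meas}\Sigma(\tilde\sigma)=0 .
$$

**COROLLARY 1.** *Let $f(\cdot,u)$ and $g(\cdot,u)$ be locally Lipschitz and subanalytic for each $u\in U$. Problem (1) may be supplemented by an arbitrary constraint on $x(1)$ and by a state constraint $x(t)\in Z$ with $Z$ subanalytic. If the problem has an optimal control with only two values, then it has a Riemann integrable optimal control taking no other values. In particular, a unique optimal control with two values is Riemann integrable.*

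*Proof.* Let $u_0,u_1$ be the two values. Append the running cost to the state and apply Theorem 1 to $X_i=(f(x,u_i),g(x,u_i))$ and the set $Z\times\mathbb R$. The new trajectory is feasible and has the same cost. □

We next allow the two values to depend on the state and the adjoint variable. Let $f,g,\ell$ be real analytic and let $U$ be a compact convex polyhedron. Put

$$
H(x,u,\lambda)=g(x,u)+\lambda^Tf(x,u),\qquad M(x,\lambda)=\operatorname*{argmin}_{v\in U}H(x,v,\lambda).
$$

By the maximum principle, every optimal pair $(x,u)$ of (1) satisfies

$$
\dot\lambda=-\nabla_xH(x,u,\lambda),\quad \lambda(1)=\nabla\ell(x(1)),\qquad u(t)\in M(x(t),\lambda(t))\ \text{ a.e.} \tag{3}
$$

For $v\in M(x,\lambda)$, let $T$ be the cone of tangent directions to $U$ at $v$ that are orthogonal to $\nabla_uH(x,v,\lambda)$. We call $v$ *nondegenerate* if $\nabla^2_{uu}H(x,v,\lambda)$ is positive definite on the subspace $T-T$. This is a pointwise condition, and it is vacuous when $T=\{0\}$.

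**THEOREM 2.** *Let $f,g,\ell$ be real analytic, let $U$ be a compact convex polyhedron, and let $(x^*,u^*)$ be optimal for (1), with adjoint variable $\lambda^*$. Assume that for a.e. $t$ the set $M(x^*(t),\lambda^*(t))$ consists either of one point or of two nondegenerate points. Then (1) has a Riemann integrable optimal control. In particular, $u^*$ is Riemann integrable if it is the only optimal control.*

No assumption is made on the second variation, and the two minimizers may coexist at all times. The next theorem shows that the conclusions above are sharp.

**THEOREM 3.** *There exist polynomial vector fields $F,G$ on $\mathbb R^{20}$ and a nonnegative quadratic form $\ell$ with the following property. For every nonempty closed nowhere dense set $K\subset[0,1]$ there is an initial state $a$ such that exactly one control $u^*$ of the system*

$$
\dot x=F(x)+uG(x),\qquad |u|\le1,\qquad x(0)=a, \tag{4}
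$$

*gives $\ell(x(1))=0$. This control equals $0$ a.e. on $K$ and $\pm1$ a.e. outside $K$, and its integral over each component of $[0,1]\setminus K$ is zero. The set of accumulation points of $\Sigma(u^*)$ is $K$.*

Thus $u^*$ is the unique optimal control of (1) with the dynamics (4) and $g=0$. One coordinate in (4) is time, so $u^*$ is also the unique time-optimal control between its endpoints. If $K$ is the middle-thirds Cantor set, then $u^*$ is bang-bang and has uncountably many switching points. This answers the countability question of [2] in the negative.

**COROLLARY 2.** *A closed set $K\subset[0,1]$ has measure zero if and only if there is a problem (1), with analytic data and $U=[-1,1]$, whose optimal control is unique and bang-bang and whose switching set has $K$ as its set of accumulation points.*

*Proof.* For such a problem $K\subset\Sigma(u^*)$, which is a null set by Corollary 1. The converse is trivial for $K=\emptyset$ and follows from Theorem 3 otherwise. □

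The number two cannot be increased in Theorem 1, Corollary 1, or Theorem 2. Take $K$ of positive measure in Theorem 3. Then $u^*$ has three values and is not Riemann integrable. It remains the unique optimal control if we take $g=u^2(1-u^2)^2$. In that case $\lambda^*=0$, and the Hamiltonian has exactly three minimizers, all nondegenerate.

We give two consequences for discrete approximations. The Euler discretization of (1), with $h=1/N$, is to minimize $\ell(x_N)+h\sum_{i<N}g(x_i,u_i)$ subject to $x_{i+1}=x_i+hf(x_i,u_i)$, $x_0=a$, and $u_i\in U$. Discrete controls are extended as step functions, and discrete states as piecewise linear functions.

**COROLLARY 3.** *Let $U=[-1,1]$ and let $f,g,\ell$ be analytic, with $f,g$ affine in $u$. Suppose that the optimal control $u^*$ is unique and bang-bang, and that the switching function $\varphi=\nabla_uH(x^*,u^*,\lambda^*)$ vanishes identically on no interval. Let $u^N$ be optimal controls of the Euler discretizations, with uniformly bounded states. Then the open set $\{\varphi\ne0\}$ has full measure, and on each of its compact subsets $u^N=u^*$ for all sufficiently large $N$.*

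*Proof.* By Corollary 1, $\Sigma(u^*)$ is a null set. On each component of its complement $\varphi$ is analytic and not identically zero. Hence $\{\varphi=0\}$ is a null set.

Every subsequence of the discrete solutions has a further subsequence along which the controls converge weakly and the states converge uniformly. Since $f$ and $g$ are affine in $u$, the limit is feasible and its cost is the limit of the discrete optimal values. Comparison with the averages of $u^*$ over the mesh intervals shows that the limit is optimal. Hence the whole sequence converges in this sense to $(x^*,u^*)$.

Define the discrete adjoint variables by $\lambda_N=\nabla\ell(x_N)$ and $\lambda_i=\lambda_{i+1}+h\nabla_xH(x_i,u_i,\lambda_{i+1})$. By the same compactness argument they converge uniformly to $\lambda^*$. Therefore $\varphi_i=\nabla_uH(x_i,u_i,\lambda_{i+1})$, which does not depend on $u_i$, converges uniformly to $\varphi$. Finally, $u_i=-\operatorname{sign}\varphi_i$ whenever $\varphi_i\neq0$, and $u^*=-\operatorname{sign}\varphi$ wherever $\varphi\ne0$. □

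**COROLLARY 4.** *For every sequence $\varepsilon_N\to0$ there is an initial state in Theorem 3 for which $u^*$ is bang-bang and*

$$
\|u^*-v\|_{L^1}\ge\varepsilon_N
$$

*for all sufficiently large $N$ and every step function $v$ with at most $N$ steps, on any partition.*

*Proof.* Choose $N_1<N_2<\cdots$ such that $\varepsilon_N\le2^{-k-2}$ for $N\ge N_k$. Let $K$ consist of $0$ and the nodes of the uniform partitions of $[2^{-k},2^{1-k}]$ into $2N_k$ parts, $k\ge1$. If $v$ is constant on such a part $I$, then

$$
\int_I|u^*-v|\,dt\ge\int_Iu^*(u^*-v)\,dt=\operatorname{meas}I .
$$

For $N_{k-1}\le N<N_k$, the function $v$ is constant on at least half of the parts of $[2^{-k},2^{1-k}]$. Hence $\|u^*-v\|_{L^1}\ge2^{-k-1}\ge\varepsilon_N$. □

## 3. Proof of Theorem 1

The proof rests on the following observation. If the mode $X_1$ pushes the state off a hypersurface along which $X_0$ would carry it, then the state cannot return in a short time. We write $X\psi$ for the derivative of a function $\psi$ along a vector field $X$.

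**LEMMA 1.** *Let $(z,\sigma)$ satisfy (2) near a time $t$, with $X_0,X_1$ Lipschitz near $z(t)$. Let $\zeta$ be the integral curve of $X_0$ with $\zeta(t)=z(t)$. Let $\psi$ be a $C^2$ function such that $\psi(\zeta(\cdot))=0$ near $t$ and $X_1\psi(z(t))\ne0$. If the zeros of $\psi(z(\cdot))$ accumulate at $t$ from both sides, then $\sigma=0$ a.e. in a neighborhood of $t$.*

*Proof of Lemma 1.* For $s$ near $t$, let $I$ be the interval between $t$ and $s$, and put $V=\int_I\sigma$. Since $\dot z-X_0(z)=\sigma(X_1-X_0)(z)$, the Gronwall lemma gives $|z-\zeta|\le C_1V$ on $I$. The function $X_0\psi$ is Lipschitz and vanishes along $\zeta$, so $|X_0\psi(z)|\le C_2V$ on $I$. Near $t$, the function $X_1\psi(z)$ has a constant sign and absolute value at least some $\alpha>0$. The constants do not depend on $s$. Thus

$$
|\psi(z(s))|=\Big|\int_I\big[\sigma X_1\psi(z)+(1-\sigma)X_0\psi(z)\big]\,d\tau\Big|\ge(\alpha-C_2|s-t|)\,V .
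$$

If $s$ is a zero of $\psi(z(\cdot))$ with $C_2|s-t|<\alpha$, then $V=0$. There are such zeros on both sides of $t$. □

We shall use twice the fact that any subset of $\mathbb R$ has at most countably many points that are isolated in it from at least one side.

**LEMMA 2.** *Let $X_0,X_1$ be analytic vector fields on an analytic manifold $S$, and let $(z,\sigma)$ satisfy (2) in $S$ on an interval $[t_0,t_1]$. Then either $\Sigma(\sigma)$ has measure zero, or some switching law on $[t_0,t_1]$ with finitely many switchings steers $z(t_0)$ to $z(t_1)$ within $S$.*

*Proof of Lemma 2.* Append time to the state, keeping the same notation. All trajectories from $z(t_0)$ to $z(t_1)$ then have the same duration.

Let $\mathcal B$ be the countable family consisting of $X_0$, $X_1$, and all brackets $[X_{i_1},[\dots,[X_{i_{k-1}},X_{i_k}]\dots]]$. By Nagano's theorem [16], the state space is partitioned into immersed analytic submanifolds whose tangent spaces are spanned by $\mathcal B$. Equation (2) can be solved locally within each of them. By uniqueness, $z$ is therefore a trajectory in one of them, which we denote by $\mathcal S$. Let $\mathcal A\subset\mathcal S$ be the set attainable from $z(t_0)$, in any time, by measurable switching.

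Suppose that $z(t_1)$ is an interior point of $\mathcal A$ in $\mathcal S$. Krener's theorem [15], [3, Ch. 8] states that, when the brackets span the tangent spaces, the set attainable from a point with finitely many switchings has interior points arbitrarily near that point. Applied to $-X_0,-X_1$, it gives a nonempty open subset of $\mathcal A$ from which $z(t_1)$ is reached with finitely many switchings. The points attainable from $z(t_0)$ with finitely many switchings are dense in $\mathcal A$, so one of them lies in this subset. This gives the second alternative.

Otherwise we apply the maximum principle with free time for boundary points of the attainable set [3, Ch. 12]. It provides a Lipschitz curve of nonzero covectors $p(t)\in T^*_{z(t)}\mathcal S$ that solves (2) for the Hamiltonian lifts of $X_0,X_1$. The functions $h_Y(t)=\langle p(t),Y(z(t))\rangle$, $Y\in\mathcal B$, satisfy

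$$
\dot h_Y=h_{[X_\sigma,Y]},\qquad h_{X_\sigma}=\max\{h_{X_0},h_{X_1}\}=0\quad\text{a.e.} \tag{5}
$$

By continuity the maximum is zero for all $t$. If $h_{X_0}(t)\neq h_{X_1}(t)$, then $\sigma$ is constant near $t$. Hence

$$
h_{X_0}=h_{X_1}=0\quad\text{on }\Sigma(\sigma). \tag{6}
$$

Let $E$ be the countable set of times that, for some $Y\in\mathcal B$, are zeros of $h_Y$ isolated from at least one side. Suppose that $t\in(t_0,t_1)\setminus E$ is a Lebesgue point of $\sigma$ and belongs to $\Sigma(\sigma)$. By symmetry we may assume $\sigma(t)=0$. By (5), each $h_Y$ has derivative $h_{[X_0,Y]}(t)$ at $t$. A derivative at a nonisolated zero vanishes, so

$$
h_Y(t)=0\quad\Longrightarrow\quad h_{[X_0,Y]}(t)=0\qquad\text{for every }Y\in\mathcal B. \tag{7}
$$

Since $p(t)\ne0$, it does not annihilate all of $\mathcal B$. Choose a shortest bracket that it does not annihilate. By (6), this bracket has the form $[X_i,Y]$ with $h_Y(t)=0$, and by (7) we have $i=1$.

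Consider the function $\psi(z,p)=\langle p,Y(z)\rangle$ on $T^*\mathcal S$. By repeated use of (7), all its derivatives along the lift of $X_0$ vanish at $(z(t),p(t))$. By analyticity, $\psi$ vanishes along the integral curve of this lift through that point. Its derivative along the lift of $X_1$ is $h_{[X_1,Y]}(t)\ne0$. Since $t\notin E$, Lemma 1 applies in local coordinates on $T^*\mathcal S$ and gives $t\notin\Sigma(\sigma)$, a contradiction.

Thus $\Sigma(\sigma)$ contains at most countably many Lebesgue points of $\sigma$, and so has measure zero. □

**LEMMA 3.** *Under the assumptions of Theorem 1, almost every $t$ has a neighborhood on which one of the following holds:*

(a) *$\sigma$ is a.e. constant;*

(b) *$z$ lies in an analytic submanifold $S\subset Z$ to which $X_0$ and $X_1$ restrict as analytic tangent vector fields.*

*Proof of Lemma 3.* The assertion is local, so we work in a closed ball contained in $\Omega$. There the set $Z$ and the graphs of $X_0,X_1$ are globally subanalytic. We use three standard properties of this class of sets [13]:

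- It is closed under first-order definitions.
- Each of its sets has a finite partition into embedded analytic submanifolds from the class. The partition can be chosen compatible with finitely many given sets from the class, and so that finitely many given maps from the class are analytic on each piece.
- If $S'\subset S$ both belong to the class, the relative boundary of $S'$ in $S$ has smaller dimension than $S$.

Partition the ball so that each piece is contained in $Z$ or disjoint from it, and so that $X_0,X_1$ are analytic on each piece. In a piece $S$, the set where $X_i$ is tangent to $S$ is globally subanalytic. Remove the relative boundaries of these two sets, split the rest of $S$ into relatively open parts according to which fields are tangent, and treat the removed set by induction on the dimension. We obtain a finite partition in which each $X_i$ is either everywhere tangent or nowhere tangent to each piece.

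Almost every $t$ is a Lebesgue point of $\sigma$ and is a two-sided accumulation point of $z^{-1}(S)$, where $S$ is the piece containing $z(t)$. Fix such a $t$ and assume by symmetry that $\sigma(t)=0$. Then $\dot z(t)=X_0(z(t))$ is tangent to $S$. Hence $X_0$ is tangent to all of $S$, and its integral curve through $z(t)$ stays locally in $S$.

If $X_1$ is also tangent to $S$, we can solve (2) locally within $S$. Uniqueness for Lipschitz equations then gives (b). If not, there is a smooth function $\psi$ that vanishes on $S$ near $z(t)$ and has $X_1\psi(z(t))\ne0$. Lemma 1 then gives (a). □

*Proof of Theorem 1.* We may assume that the closed $\varepsilon$-neighborhood of $z([0,1])$ lies in $\Omega$. By Lemma 3, almost all of $[0,1]$ is covered by countably many nonoverlapping compact intervals $J_k$ on which either (a) holds, or (b) holds with $\operatorname{diam}S\le\varepsilon$. By Lemma 2, on each $J_k$ there is a solution $(z_k,\sigma_k)$ of (2) that has the same endpoints as $z|_{J_k}$, lies in $Z$, stays within $\varepsilon$ of $z$, and has a null switching set.

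Let $(\tilde z,\tilde\sigma)$ equal $(z_k,\sigma_k)$ on $J_k$ and $(z,\sigma)$ elsewhere. The function $X_{\tilde\sigma}(\tilde z)-X_\sigma(z)$ is bounded, vanishes outside the intervals $J_k$, and has zero integral over each of them. Therefore

$$
\tilde z(t)=z(0)+\int_0^tX_{\tilde\sigma(\tau)}(\tilde z(\tau))\,d\tau\qquad\text{for all }t. \tag{8}
$$

The set $\Sigma(\tilde\sigma)$ is contained in the union of the sets $\Sigma(\sigma_k)$ and the complement of the interiors of the $J_k$. Hence it has measure zero. □

## 4. Proof of Theorem 2

Write $w=(x,\lambda)$ and $w^*=(x^*,\lambda^*)$, and let $N(U;v)$ be the normal cone to $U$ at $v$. Let $t$ be a time at which $M(w^*(t))$ consists of two nondegenerate points $v_0,v_1$.

For polyhedral $U$, nondegeneracy implies Robinson's strong regularity of the variational inequality

$$
-\nabla_uH(x,v,\lambda)\in N(U;v); \tag{9}
$$

see [17] and [12, Ch. 2]. Thus there are disjoint open balls $V_i$ around $v_i$, an open ball $B$ around $w^*(t)$, and Lipschitz maps $k_i:B\to V_i\cap U$ such that $k_i(w)$ is the only solution of (9) in $V_i$. The graph of $N(U;\cdot)$ is a finite union of polyhedra, so the graphs of $k_0,k_1$ are semianalytic.

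Since $U$ is compact, the map $M$ is upper semicontinuous. By (3), we therefore have $u^*(s)\in\{k_0(w^*(s)),k_1(w^*(s))\}$ for a.e. $s$ near $t$. Hence $w^*$, together with the running cost, solves an equation (2) near $t$, with the locally Lipschitz subanalytic fields

$$
X_i=\big(f(x,k_i(w)),\ -\nabla_xH(x,k_i(w),\lambda),\ g(x,k_i(w))\big)\quad\text{on }B\times\mathbb R .
$$

Let $O$ be the union of these neighborhoods over all such $t$. Up to a null set, $O$ is a countable union of nonoverlapping compact intervals, each contained in one of the neighborhoods. On each interval apply Theorem 1 with $\varepsilon=1$, and put $\tilde u=k_{\tilde\sigma}(\tilde w)$. Elsewhere keep $\tilde w=w^*$ and $\tilde u=u^*$.

The velocities are uniformly bounded, so the pieces fit together as in (8). The pair $(\tilde x,\tilde u)$ is feasible and has the same final state and cost as $(x^*,u^*)$. It is therefore optimal, and $\tilde\lambda$ is its adjoint variable. By (3),

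$$
\tilde u(s)\in M(\tilde w(s))\quad\text{for a.e. }s. \tag{10}
$$

By construction, $\tilde u$ has an essential limit at almost every point of $O$. At almost every $t\notin O$, the set $M(\tilde w(t))=M(w^*(t))$ is a singleton. There the essential limit exists by (10), the continuity of $\tilde w$, and the upper semicontinuity of $M$. Hence $\tilde u$ is Riemann integrable. □

## 5. A polynomial example

In this section we prove Theorem 3. We first force the control to consist of copies of one bang-bang pattern. We then use moments to count these copies, which makes integers available to a polynomial system. A Diophantine inequality for these integers encodes the set $K$.

*Cells.* Consider

$$
\dot y=u,\qquad \dot y_1=y,\qquad \dot y_3=y^3,\qquad y(0)=y_1(0)=y_3(0)=0. \tag{11}
$$

For $s=\pm1$ put

$$
\chi_s=\frac{1-su}2,\qquad A_s=sy_1+\frac{y^2}2,\qquad B_s=sy_3+\frac{y^4}4-\frac{A_s^2}2,\qquad W=-A_+A_- .
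$$

Then $\chi_s\ge0$ and $\chi_++\chi_-=1$, and direct calculation gives

$$
A_++A_-=y^2,\quad B_++B_-=-W,\quad \dot A_s=(s+u)y,\quad \dot B_s=(s+u)yA_{-s}. \tag{12}
$$

A *cell* with center $c$, size $R>0$, and sign $s$ is an interval $(c-2R,c+2R)$ on which $u=-s$ in the *middle arc* $(c-R,c+R)$ and $u=s$ in the two outer quarters. A control is *cellular* if it vanishes a.e. outside a family of disjoint cells in $[0,1]$. Only finitely many of these cells can exceed a given size.

**LEMMA 4.** *A control $u$ with $|u|\le1$ is cellular if and only if*

$$
y(1)=y_1(1)=y_3(1)=0\quad\text{and}\quad \chi_+B_+=\chi_-B_-=0\ \text{ a.e.} \tag{13}
$$

*In this case $W=0$ outside the middle arcs, and on the middle arc of a cell $(c,R,s)$,*

$$
y=-s(t-c),\qquad A_s=R^2,\qquad W=R^2\big(R^2-(t-c)^2\big). \tag{14}
$$

*Proof of Lemma 4.* Let $u$ be cellular. Its integral over each cell is zero, so $y$ vanishes outside the cells and is odd about each center. Hence $y_1$ and $y_3$ also vanish outside the cells. By (12), $A_{-s}=B_{-s}=0$ on the outer quarters of a cell of sign $s$, and so $W=B_s=0$ there. On the middle arc $A_s$ and $B_s$ are constant, equal to $R^2$ and $0$. This gives (13) and (14).

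Conversely, assume (13). By continuity, $B_+B_-=0$ everywhere. On a component of $\{W\ne0\}$ exactly one of $B_\pm$ is nonzero, say $B_{-s}$. There $u=-s$, the function $A_s$ is a nonzero constant, and $W=A_s(A_s-y^2)$. Since $W$ vanishes at both ends, the component has the form $(c-R,c+R)$ and (14) holds on it. Call these components middle arcs. At the left end of a middle arc $yy_1>0$, and at the right end $yy_1<0$.

Let $I=(\alpha,\beta)$ be a component of $\{y\ne0\}$. A middle arc that meets $I$ is centered at $\alpha$ or $\beta$ and has one end inside $I$. Removing these arcs from $I$ leaves a nonempty connected set $I'$. On $I'$ exactly one of $A_\pm$ vanishes, and it is the same one throughout, say $A_{-s}$. Thus $y_1=sy^2/2$ on $I'$, and $u=s$ a.e. on $I'$ by (12).

Suppose that $sy>0$ on $I$. Then $yy_1>0$ on $I'$, so $I'$ cannot begin at the right end of a middle arc, and it must begin at $\alpha$. Since $|y|$ increases on $I'$, this set cannot extend to $\beta$. It therefore ends at the left end of a middle arc centered at $\beta$, and $I$ is the first half of a cell. If $sy<0$, the symmetric argument shows that $I$ is the second half of a cell. The two halves that meet a given middle arc form one cell. Outside these cells $y=0$, and hence $u=0$ a.e. □

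*Counting the cells.* We introduce a constant state $\theta$ and a state $m=(m_0,\dots,m_9)$ with $m(0)=0$. For a polynomial $\Phi(s,c,A,\mu,\theta)$, where $\mu\in\mathbb R^{10}$, define

$$
[\Phi]=\frac34W\sum_{s=\pm1}\chi_s\,\Phi(s,\,t+sy,\,A_s,\,\mu^s,\,\theta),\qquad \mu^s_i=m_i+\frac14A_s^{i+1}y(3A_s-y^2).
$$

This expression is polynomial in $t$ and the states, and affine in $u$. Let

$$
\dot m_i=[sA^i],\qquad i=0,\dots,9. \tag{15}
$$

Suppose that $u$ is cellular. By (14), the integral of $\frac34W$ over a cell $(c,R,s)$ is $R^5$. The cell therefore adds $sR^{5+2i}$ to $m_i$, half of it before the center. On the middle arc we have $\chi_s=1$ and $t+sy=c$, and integrating (15) from $c$ to $t$ gives $\mu^s=m(c)$. Consequently

$$
\int_0^1[\Phi]\,dt=\sum_{\text{cells}}R^5\,\Phi(s,c,R^2,m(c),\theta). \tag{16}
$$

Let $\nu(t,\rho)$ be the sum of the signs of the cells of size $\rho$ centered before $t$, where a cell centered at $t$ is counted with weight $1/2$. Identify $\mu\in\mathbb R^{10}$ with the linear functional on polynomials of degree at most 9 given by $\langle\mu,\xi^i\rangle=\mu_i$, and let $\operatorname{ev}(b)$ denote evaluation at $\xi=b$. At the center of a cell,

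$$
m(c)=\sum_\rho\nu(c,\rho)\,\rho^5\operatorname{ev}(\rho^2). \tag{17}
$$

For $A\ge0$ put

$$
\pi_A(\xi)=\prod_{k=-2}^2(\xi-4^kA),\qquad V_A=\{\mu:\ \langle\mu,\xi^j\pi_A\rangle=0,\ j=0,\dots,4\}.
$$

If $A>0$, then $V_A$ is spanned by the five functionals $\operatorname{ev}(4^kA)$. Moreover, $V_A\cap V_0=\{0\}$, because $\pi_A$ and $\pi_0$ are coprime.

**LEMMA 5.** *Let $u$ be cellular, let $m(1)=0$, and let $m(c)\in V_{R^2}$ for every cell. Then $\nu(1,\cdot)=0$, and for every cell $\nu(c,\cdot)$ is supported in $\{2^kR:|k|\le2\}$.*

*Proof of Lemma 5.* On a cell $I$ of size $R$, the vector $m$ moves only in the direction $\operatorname{ev}(R^2)$. Its values at the left and right ends therefore lie in $V_{R^2}$ and have unique representations

$$
m_I^\pm=\sum_\rho n_I^\pm(\rho)\,\rho^5\operatorname{ev}(\rho^2),
$$

with $n_I^\pm$ supported in $\{2^kR:|k|\le2\}$. The difference $n_I^+-n_I^-$ equals the sign of $I$ at $\rho=R$ and is zero elsewhere.

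Suppose that $m_I^-\ne0$. Then there are earlier cells. Let $t'$ be the supremum of their right ends, so that $m(t')=m_I^-$. If the supremum were not attained, cells with sizes tending to zero would accumulate at $t'$, and we would have $m(t')\in V_0\cap V_{R^2}=\{0\}$. Thus $I$ has an immediate predecessor $J$, and $m_J^+=m_I^-$. Evaluations at ten or fewer distinct points are linearly independent, so $n_J^+=n_I^-$. Since $m(1)=0$, the same argument shows that if $m_I^+\neq0$, then $I$ has an immediate successor $J$ with $n_J^-=n_I^+$.

Fix $\rho$, and list in order the finitely many cells of sizes $2^k\rho$, $|k|\le2$. If $n_I^-(\rho)\ne0$, then the predecessor of $I$ exists and is listed. If $n_I^+(\rho)\ne0$, then the successor of $I$ exists and is listed. It follows that $n^-(\rho)=0$ for the first listed cell, that $n^+(\rho)=0$ for the last, and that $n_I^+(\rho)=n_J^-(\rho)$ for consecutive listed cells $I,J$. This common value is zero if an unlisted cell lies between them.

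By induction along the list, $n_I^+(\rho)$ equals $\nu(\cdot,\rho)$ at the right end of $I$. Hence $\nu(\cdot,\rho)$ vanishes at $t=1$ and on every unlisted cell. □

*The system.* For a given cell write $\nu_k=\nu(c,2^kR)$. When $\nu(c,\cdot)$ has the support stated in Lemma 5, formula (17) gives

$$
L_k(R^2,m(c))=\nu_kR^{13},\qquad\text{where}\quad L_k(A,\mu)=\frac{\big\langle\mu,\prod_{j\ne k}(\xi-4^jA)\big\rangle}{2^{5k}\prod_{j\ne k}(4^k-4^j)}
$$

and $j,k$ range over $-2,\dots,2$. Define the polynomial

$$
\begin{aligned}
\Psi=\sum_{j=0}^4\langle\mu,\xi^j\pi_A\rangle^2+L_2^2\Big\{&(s-1)^2+L_{-2}^2+L_{-1}^2+(4L_0^2-A^{13})^2+(L_2^3-A^{19})^2\\
&+\big(L_2^3(\theta L_2-L_1)-(1+c)A^{26}\big)^2\Big\}.
\end{aligned}
$$

Call a cell a *flag* if $\nu_2\ne0$. For a flag, put $p=\nu_1$ and $q=\nu_2$; both are integers. The expression in braces vanishes exactly when

$$
s=1,\quad \nu_{-2}=\nu_{-1}=0,\quad \nu_0=\pm\tfrac12,\quad R=q^{-3},\quad q^4\Big(\theta-\frac pq\Big)=1+c. \tag{18}
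$$

System (4) consists of $\dot t=1$, $\dot\theta=0$, equations (11) and (15), and

$$
\dot e_1=\chi_+B_+^2+\chi_-B_-^2,\quad \dot e_2=[\Psi],\quad \dot e_3=[L_2^2L_0],\quad \dot e_4=[1],\quad \dot e_5=[sc]. \tag{19}
$$

It has 20 states and is triangular, so its solutions exist on $[0,1]$. Let $\ell$ be the sum of the squares of all coordinates other than $t$ and $\theta$. The initial values of $\theta,e_3,e_4,e_5$ will depend on $K$, and all others are zero.

The next lemma lets us choose where flags may occur. Put $Q_1=4$ and $Q_{j+1}=Q_j^5$.

**LEMMA 6.** *For every sequence $\gamma_j\in[1,3]$ there exist $\theta$ and integers $0<P_j<Q_j$ such that*

$$
\delta_j:=Q_j^4(\theta-P_j/Q_j)\in[\gamma_j,\ \gamma_j+3/Q_j],
$$

*and every integer solution of $1\le q^4(\theta-p/q)\le2$ with $q\ge3$ is one of the pairs $(p,q)=(P_j,Q_j)$.*

*Proof of Lemma 6.* Let $b_j$ be the odd integer in $[\gamma_jQ_j,\gamma_jQ_j+2)$, and put

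$$
\frac{P_j}{Q_j}=\frac14+\sum_{i<j}\frac{b_i}{Q_{i+1}},\qquad \theta=\lim_{j\to\infty}\frac{P_j}{Q_j}.
$$

Each $P_j$ is odd, so these fractions are in lowest terms. Since $b_i/Q_{i+1}<4Q_i^{-4}$, we have $0\le\delta_j-b_j/Q_j\le8Q_j^{-16}\le1/Q_j$. This gives the bounds on $\delta_j$. In particular, $1\le\delta_j<4$ and $\theta<1$.

Let $(p,q)$ be a solution with $q\ge3$, and choose $j$ with $2Q_j<q^3\le2Q_j^5$. Then $q<Q_j^3/4$, because $Q_j^4>128$. Both $p/q$ and $P_j/Q_j$ lie below $\theta$, so

$$
\Big|\frac pq-\frac{P_j}{Q_j}\Big|\le\max\Big\{\frac2{q^4},\frac4{Q_j^4}\Big\}<\frac1{qQ_j}.
$$

Hence the fractions are equal, and $q=kQ_j$ for some integer $k\ge1$. Finally, $k^4\delta_j\le2$ forces $k=1$. □

*Proof of Theorem 3.* We first construct the control. In every component of $[0,1]\setminus K$, choose a monotone sequence of interior points converging to each endpoint that belongs to $K$. Enumerate all the chosen points, without repetition, as $d_1,d_2,\dots$. Since $K$ is nowhere dense, their set of accumulation points is exactly $K$. Let $\eta_i>0$ be the distance from $d_i$ to the set consisting of $0$, $1$, and the other chosen points. Then $\eta_i\le\operatorname{dist}(d_i,K)$.

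Choose distinct indices $j(i)$ with $Q_{j(i)}\ge100/\eta_i$. Apply Lemma 6 with $\gamma_{j(i)}=1+d_i$, and with $\gamma_j=3$ for all other $j$. This fixes $\theta$. Put

$$
p_i=P_{j(i)},\qquad q_i=Q_{j(i)},\qquad r_i=q_i^{-3},\qquad c_i=\delta_{j(i)}-1 .
$$

The $i$th *marker* is the following string of adjacent cells, read from left to right. It is placed so that its positive cell of size $r_i$ is centered at $c_i$.

| number of cells | $p_i$ | $q_i$ | $1$ | $q_i$ | $p_i$ | $1$ |
|---|---|---|---|---|---|---|
| size | $2r_i$ | $4r_i$ | $r_i$ | $4r_i$ | $2r_i$ | $r_i$ |
| sign | $+$ | $+$ | $+$ | $-$ | $-$ | $-$ |

The marker has length at most $56/q_i^2$, and $|c_i-d_i|\le3/q_i$. It therefore lies within $\eta_i/4$ of $d_i$. The markers are thus disjoint, avoid $K$, and accumulate exactly on $K$. Different markers use different sizes.

The rest of $[0,1]\setminus K$ consists of intervals, each lying between two adjacent markers or between a marker and an endpoint of $[0,1]$. Fill each of them with a *filling pair*: two cells of equal size, the first negative and the second positive. An interval adjacent to the $i$th marker has length at least $\eta_i/2$, so the size $R$ of its filling cells satisfies

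$$
R\ge\eta_i/16>16r_i. \tag{20}
$$

Let $u^*$ be the resulting cellular control. It has the values and the integrals stated in the theorem. Its switchings are locally finite outside $K$ and accumulate at every point of $K$.

In every marker and every filling pair, the signs of the cells of each size sum to zero. Hence $m(1)=0$, and each $\nu(c,\cdot)$ has the support stated in Lemma 5. The flags of $u^*$ are exactly the cells centered at the points $c_i$, and they satisfy (18) with $\nu_0=1/2$. Thus $e_1(1)=e_2(1)=0$. Choose the initial values of $e_3,e_4,e_5$ so that these states also vanish at $t=1$. Then $u^*$ gives $\ell(x(1))=0$.

Now let $u$ be any control with $\ell(x(1))=0$. Since $e_1(1)=0$, Lemma 4 shows that $u$ is cellular. Since $e_2(1)=0$, formula (16) shows that $\Psi$ vanishes for every cell. Hence Lemma 5 applies, and every flag satisfies (18). Moreover, by (16) and (19), the three absolutely convergent sums

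$$
\sum_{\text{flags}}R^{44}q^2\nu_0,\qquad \sum_{\text{cells}}R^5,\qquad \sum_{\text{cells}}sR^5c \tag{21}
$$

have the same values for $u$ as for $u^*$. We use them in turn.

*The flags.* A flag has $q>0$ and is preceded by at least $q$ cells of length $16q^{-3}$. Hence $q\ge4$. By (18) and Lemma 6, it has center $c_i$, size $r_i$, and $(p,q)=(p_i,q_i)$ for some $i$. Its contribution to the first sum in (21) is $\pm r_i^{44}q_i^2/2$. For $u^*$ every $i$ occurs with the plus sign, so the same must be true for $u$. Thus $u$ and $u^*$ have the same flags, and the same function $\nu(t,\cdot)$ at both ends of each flag.

*The sizes of the other cells.* Call a component of the complement of $K$ and the closed flags a *gap*. Each end of a gap is an end of a flag or of $[0,1]$. Since flags accumulate at every point of $K$, each cell of $u$ that is not a flag lies in a gap.

The functions $\nu$ for $u$ and $u^*$ agree at both ends of a gap. Therefore, for each size, the signs of the cells in the gap have the same sum for the two controls. The marker cells of $u^*$ of a given size in a gap all have one sign. So $u$ has in this gap a copy of each of these marker cells, with the same size and sign. Its remaining cells in the gap form pairs of equal size and opposite signs.

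Let $R_1,R_2,\dots$ be the sizes of these pairs, and let $R$ be the size of the filling cells of $u^*$ in the gap. Comparing lengths gives $\sum R_k\le R$. Hence $\sum R_k^5\le R^5$, with equality only for a single pair of size $R$. By the second sum in (21), equality holds in every gap. Thus the cells of $u$ fill each gap and are a permutation of those of $u^*$.

*The order of the cells.* By Lemma 5 and (20), at the center of either filling cell $\nu$ vanishes at all sizes used by the adjacent markers. Hence the cells in a gap form three consecutive blocks: the negative cells of the left marker, the filling pair, and the positive cells of the right marker. The first or last block is absent if the gap reaches $0$ or $1$.

Within each block we use the interchange argument of Smith [19]. If a cell of size $R$ and sign $s$ is immediately followed by one of size $R'$ and sign $s'$, then interchanging them changes the third sum in (21) by

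$$
4RR'\,(sR^4-s'R'^4).
$$

The contribution of a block is therefore maximal only when $sR^4$ is nondecreasing along it. This is the order used in $u^*$. Since the third sums are equal, every block of $u$ has this order. Hence $u=u^*$, and the proof is complete. □

The example also shows that the result for bang-bang controls does not extend to two inputs. Take $K$ of positive measure, write $u=u_1-u_2$ with $(u_1,u_2)\in[0,1]^2$, and require in addition that $\int_0^1(u_1+u_2)\,dt=\int_0^1|u^*|\,dt$. Then $\ell(x(1))=0$ forces $u_1$ and $u_2$ to be the positive and negative parts of $u^*$. This control takes values only at vertices of the square and is not Riemann integrable.

The system constructed here is far from generic, as it must be in view of [6], and we have not tried to minimize its dimension. We do not know the smallest dimension in which a unique bang-bang time-optimal control of an analytic system can have uncountably many switchings.

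## REFERENCES

[1] A. A. Agrachev, *On regularity properties of extremal controls*, J. Dynam. Control Systems, 1 (1995), pp. 319–324.

[2] A. A. Agrachev, *Some open problems*, in Geometric Control Theory and Sub-Riemannian Geometry, Springer, 2014; arXiv:1304.2590.

[3] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

[4] A. A. Agrachev and M. Sigalotti, *On the local structure of optimal trajectories in $\mathbb R^3$*, SIAM J. Control Optim., 42 (2003), pp. 513–531.

[5] W. Alt, R. Baier, M. Gerdts, and F. Lempio, *Error bounds for Euler approximation of linear-quadratic control problems with bang-bang solutions*, Numer. Algebra Control Optim., 2 (2012), pp. 547–570.

[6] F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 36 (2019), pp. 327–346.

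[7] O. Bournez and A. Pouly, *A universal ordinary differential equation*, Log. Methods Comput. Sci., 16 (2020).

[8] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, IEEE Trans. Automat. Control, 63 (2018), pp. 2046–2060.

[9] Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti, and A. Socionovo, *Not all sub-Riemannian minimizing geodesics are smooth*, arXiv:2501.18920, 2025.

[10] A. L. Dontchev, *An a priori estimate for discrete approximations in nonlinear optimal control*, SIAM J. Control Optim., 34 (1996), pp. 1315–1328.

[11] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[12] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

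[13] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[14] A. T. Fuller, *Study of an optimum non-linear control system*, J. Electronics Control, 15 (1963), pp. 63–71.

[15] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12 (1974), pp. 43–52.

[16] T. Nagano, *Linear differential systems with singularities and an application to transitive Lie algebras*, J. Math. Soc. Japan, 18 (1966), pp. 398–404.

[17] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[18] L. A. Rubel, *A universal differential equation*, Bull. Amer. Math. Soc. (N.S.), 4 (1981), pp. 345–349.

[19] W. E. Smith, *Various optimizers for single-stage production*, Naval Res. Logist. Quart., 3 (1956), pp. 59–66.

[20] H. J. Sussmann, *A bang-bang theorem with bounds on the number of switchings*, SIAM J. Control Optim., 17 (1979), pp. 629–651.

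[21] H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana, 2 (1986), pp. 307–317.

[22] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.
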